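# Quasiconcave Coefficients and Nonconvex, Vectorial Simple Integrals of Product Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum problem for $\int_0^T g(x)f(x')\,dt$ among curves in $\mathbb R^n$ with fixed endpoints. Here $f$ is positive, lower semicontinuous and superlinear but need not be convex, and $g\ge1$ is continuous. Let $n\ge2$ and let $g$ be either real analytic, or $C^1$ with a critical set of zero length. We prove that the minimum is attained for every such $f$ and all boundary data if and only if $g$ is quasiconcave. If only functions $f$ that are convex at zero are considered, quasiconcavity is still necessary for $C^{1,1}$ coefficients with a critical set of zero length. By contrast, a generic coefficient in any little Hölder class of order less than two yields attainment for all these $f$ at once. Finally, the continuous coefficients that yield attainment for a given $f$ are dense, whatever $f$ is, exactly when $n\le2$.

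*Key Words:* nonconvex minimum problems; vectorial simple integrals; quasiconcavity; Borsuk–Ulam theorem.

This paper is concerned with the existence of solutions to
$$\min\Big\{\int_0^T g(x(t))f(x'(t))\,dt:\ x\in AC([0,T];\mathbb R^n),\ x(0)=x_0,\ x(T)=x_T\Big\},\tag{$\mathcal P$}$$
where $f:\mathbb R^n\to(0,\infty]$ is lower semicontinuous and superlinear and $g$ is continuous and positive. When $f$ is not convex, minimizing sequences may oscillate. We ask for which $g$ the minimum is nevertheless attained for every $f$.

For $n=1$ this question was studied by Celada and Perrotta [6]. They proved attainment when $g$ is bounded away from zero, is monotone on either side of each point and has no strict local minima. They also observed that such coefficients are dense. A complementary scalar theory [11, 14] dispenses with monotonicity when $f$ is *convex at zero*, that is, when $f(0)=f^{**}(0)$. These arguments use the order of the real line.

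For $n\ge2$, the results known to us that ask nothing of the shape of $f$ rest on concavity. Cellina and Colombo [8] treat integrals of sum type, $\int[f(x')+g(x)]\,dt$, with $g$ concave. The closest result for $(\mathcal P)$ is due to Bressan and Piccoli [4, Proposition 1], who prove the bang-bang property for $x'\in\varphi(x)K$ when $\varphi>0$ is convex and $K\ni0$ is compact and convex. After a change of time, this corresponds to the convexity of $1/g$. Both papers also allow an explicit dependence on $t$, which we do not. Other vectorial results, such as [5, 15], impose conditions involving $f$. If $\inf g>0$ and $g$ is not constant, then neither is $g$ concave nor is $1/g$ convex.

We show that the relevant property is the convexity of the sets $\{g>c\}$. Let $n\ge2$ and let $g\ge1$ be real analytic, or $C^1$ with a critical set of zero length. Then the following are equivalent (Theorem 1.3):

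(a) $(\mathcal P)$ has a solution for every $f$ as above and all $T,x_0,x_T$;

(b) the restriction of $g$ to any line has no strict local minima;

(c) $g$ is quasiconcave.

Model cases are
$$g(z)=1+\frac1{1+|z|^2},\qquad g(z)=1+\exp(z_1-z_2^4).$$
Sufficiency follows from a more general result (Theorem 1.2), which covers integrals of sum type as well.

The proof divides the velocity of a relaxed minimizer between two curves, giving at each instant the larger share to the curve on which $g$ is smaller. By quasiconcavity this does not increase the average cost. The rule is symmetric in the two curves, so the Borsuk–Ulam theorem lets us bring both to the prescribed endpoint. The use of that theorem for linear constraints goes back to Hobby and Rice [12]. We combine the splitting with the Baire category method [7, 4], in the form based on points of continuity [13].

We also examine the two other features of the scalar theory. Restricting to functions $f$ that are convex at zero admits no new $C^{1,1}$ coefficients with a critical set of zero length. Below that regularity, it admits a generic coefficient (Theorem 1.4). Generic existence under perturbations of the integrand is surveyed in [16], and generic continuous weights are used in [3] to select extremal trajectories. Here a single autonomous coefficient serves for all these $f$ and all data. Finally, for positive superlinear $f$, the density result of [6] remains true for $n=2$ and fails for every $n\ge3$ (Theorem 1.5).

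Section 1 contains the preliminaries and the statements. The existence theorem is proved in Section 2, the necessary conditions in Section 3, and the genericity and density results in Section 4.

## 1. NOTATIONS AND STATEMENT OF THE MAIN RESULTS

We write $|E|$ for Lebesgue measure and agree that $0\cdot\infty=0$. A set $N\subset\mathbb R^n$ has *zero length* if $\mathcal H^1(N)=0$. Its projections on the axes are then negligible, so every absolutely continuous curve $x$ satisfies $x'=0$ a.e. on $x^{-1}(N)$.

We shall often change variable. Let $J=[s_1,s_2]$, let $\rho\ge0$ be integrable, and let $Z\in AC(J)$ satisfy $Z'=\rho V$. The map $\sigma(s)=s_1+\int_{s_1}^s\rho$ carries $\rho\,ds$ to Lebesgue measure, and $\sigma^{-1}$ is single-valued off a countable set. Integrating $V\circ\sigma^{-1}$ gives $\tilde Z\in AC(\sigma(J))$ such that
$$\tilde Z\circ\sigma=Z,\qquad \int_{\sigma(J)}\Lambda(\tilde Z,\tilde Z')=\int_J\Lambda(Z,V)\rho\quad\text{for every Borel }\Lambda\ge0.\tag{1.1}$$

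Next, let $H:\mathbb R^m\to[0,\infty]$ be proper, lower semicontinuous and superlinear, and let $F=H^{**}$ be its convex envelope. If $X$ is absolutely continuous and $F(X')<\infty$ a.e., there are measurable $\lambda_i\ge0$ and $V_i$, $0\le i\le m$, with
$$\sum\lambda_i=1,\qquad X'=\sum\lambda_iV_i,\qquad F(X')=\sum\lambda_iH(V_i)\tag{1.2}$$
(see [9, Chapter IX]). The function $F$ is affine on the convex hull of those $V_i$ for which $\lambda_i>0$. We call a measurable $W$ with $|W|\le1$ a *flat direction* for $X$ if $F$ is finite and affine on $[X'-W,X'+W]$ a.e. In particular,
$$W_i=\frac{\lambda_i(V_i-X')}{1+|V_i-X'|}\tag{1.3}$$
are flat directions, and $H(X')=F(X')$ wherever they all vanish.

A function $f:\mathbb R^n\to(0,\infty]$ is *admissible* if it is proper and lower semicontinuous and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. Then $1+|\xi|\le Cf(\xi)$ for some $C$. We denote by $I$ the integral in $(\mathcal P)$, and by $(\mathcal P^{**})$ the problem with $f^{**}$ in place of $f$. By the direct method, $(\mathcal P^{**})$ has a solution if $\inf g>0$, a condition that we normalize to $g\ge1$. If every competing curve has infinite cost, each of them counts as a solution, and we disregard this case. We say that $g$ *yields attainment for* $f$ if $(\mathcal P)$ has a solution for all $T>0$ and $x_0,x_T\in\mathbb R^n$.

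Recall that $g$ is *quasiconcave* if every set $\{g>c\}$ is convex. Such a function satisfies
$$g(z+y)+g(z-y)-2g(z)\le\theta\,|g(z+y)-g(z-y)|\tag{1.4}$$
with $\theta=1$, and a concave function satisfies it with $\theta=0$. We say that $g$ is *balanced at* $z$ if there are $\theta\in[0,1)$ and $\delta>0$, depending on $z$, such that (1.4) holds for $|y|\le\delta$.

**Proposition 1.1.** *A quasiconcave function $g$ is balanced at $z$ in each of the following cases:*

(a) *$g$ is $C^1$ near $z$ and $\nabla g(z)\ne0$;*

(b) *$g$ is real analytic near $z$.*

*Proof.* Put $u(y)=g(z+y)-g(z)$. By symmetry we may assume $d=u(y)-u(-y)\ge0$. It is enough to find $\gamma>0$ such that $u(-y)\le-\gamma d$ for all such small $y$.

(a) Let $L$ be a local Lipschitz constant and let $\nu=\nabla g(z)/|\nabla g(z)|$. Then $u(y-d\nu/L)\ge u(-y)$. Quasiconcavity at the midpoint gives, for small $y$,
$$u(-y)\le u\Big(-\frac{d\nu}{2L}\Big)\le-\frac{|\nabla g(z)|}{4L}\,d.$$

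(b) We use the Bautin ideal, as in [10]. Expand $u=\sum_{j\ge1}P_j$ in homogeneous polynomials, and choose $N$ such that $P_1,\dots,P_N$ generate the polynomial ideal of all the $P_j$. In the local ring of convergent power series, let $\mathfrak m$ be the maximal ideal and $\mathfrak a=(P_1,\dots,P_N)$. By homogeneity, $P_j\in\mathfrak{ma}$ for $j>N$. Hence $R=\sum_{j>N}P_j$ lies in $\mathfrak{ma}+\mathfrak m^k$ for every $k$, and $R\in\mathfrak{ma}$ by Krull's intersection theorem. Thus
$$|R(sy)|\le C|y|\sum_{j\le N}|P_j(y)|\qquad\text{for }|s|\le1\text{ and small }y.$$
All norms on polynomials in $s$ of degree at most $N$ are equivalent. Therefore $u(y)\le M\max_{0\le s\le1}|u(-sy)|$ for some $M$ and all small $y$.

If $u(y)>0$, quasiconcavity gives $u(-y)\le u(-sy)\le0$ for $0\le s\le1$, whence $d\le-(M+1)u(-y)$. If $u(y)\le0$, then $d\le-u(-y)$. ∎

Our main result is the following.

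**Theorem 1.2.** *Let $f$ be admissible. Let $g:\mathbb R^n\to(0,\infty)$ be continuous, quasiconcave, and balanced at every point outside a set of zero length. If $(\mathcal P^{**})$ has a solution, then so has $(\mathcal P)$, with the same minimum value.*

*The same holds for $\int_0^T[f(x')+g(x)]\,dt$ and its relaxation, and in this case $g$ need not be positive.*

The hypotheses on $g$ hold when $g$ is concave. They also hold when $1/g$ is convex, since $g(z)$ is then at least the harmonic mean of $g(z\pm y)$. The margin $1-\theta$ in (1.4) is the share of the velocity that remains free to move along a flat direction. We do not know whether balance can be omitted for general continuous quasiconcave $g$. Note also that, unlike [6], we require $f$ to be strictly positive and superlinear.

For regular coefficients the theorem has a converse.

**Theorem 1.3.** *Let $n\ge2$, and let $g\ge1$ be either real analytic, or $C^1$ with a critical set of zero length. The following are equivalent:*

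(a) *$g$ yields attainment for every admissible $f$;*

(b) *the restriction of $g$ to any line has no strict local minima;*

(c) *$g$ is quasiconcave.*

For $0\le\beta<2$, let $\mathcal G^\beta$ be the closure of the smooth functions $g\ge1$ in the Fréchet space $C^\beta_{\rm loc}(\mathbb R^n)$. Here $C^\beta=C^{1,\beta-1}$ when $\beta>1$. This is a complete metric space, and $\mathcal G^0$ consists of all continuous $g\ge1$.

**Theorem 1.4.** *Let $n\ge2$.*

(i) *Let $g\ge1$ be of class $C^{1,1}_{\rm loc}$ with a critical set of zero length. Then $g$ yields attainment for every admissible $f$ with $f^{**}(0)=f(0)$ if and only if $g$ is quasiconcave.*

(ii) *For $0\le\beta<2$, there is a residual set of $g\in\mathcal G^\beta$ with the following property: for every admissible $f$, $g$ yields attainment for $f$ if and only if $f^{**}(0)=f(0)$. These $g$ have strict local minima and, if $\beta\ge1$, a critical set of zero length.*

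Thus $C^{1,1}$ cannot be replaced in (i) by $C^{1,\alpha}$ for any $\alpha<1$. The necessity in Theorems 1.3 and 1.4(i) will be proved using only finite, locally Lipschitz functions $f$.

**Theorem 1.5.** *If $n\le2$, then for every admissible $f$ the coefficients that yield attainment for $f$ are dense in $\mathcal G^0$. If $n\ge3$, there is a finite, locally Lipschitz, admissible $f$ for which they are nowhere dense in $\mathcal G^0$.*

## 2. PROOF OF THE MAIN RESULT

Both parts of Theorem 1.2 reduce to one auxiliary problem. Let $H$ and $F$ be as in (1.2), and let $\pi:\mathbb R^m\to\mathbb R^n$ be the projection on the last $n$ coordinates. We write $x=\pi X$ and $y=\pi Y$ throughout. Consider
$$\min\Big\{\int_0^S[F(X')+g(x)]\,ds:\ X\in AC([0,S];\mathbb R^m),\ X(0),X(S)\text{ given}\Big\}.\tag{$\mathcal S$}$$
We look for a solution with $H(X')=F(X')$ a.e. For integrals of sum type, take $m=n$ and $H=f$.

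For integrals of product type, take $m=n+1$ and set
$$U(f)=\{0\}\cup\{\lambda(1,\xi):\ \lambda>0,\ \lambda f(\xi)\le1\},\qquad U=U(f),\quad K=U(f^{**}).$$
These sets are compact by lower semicontinuity and superlinearity. The set $K$ is convex, because $(\lambda,\eta)\mapsto\lambda f^{**}(\eta/\lambda)$ is convex and positively homogeneous. Moreover $K={\rm co}\,U$, since a decomposition (1.2) of $\xi$ gives
$$\frac{(1,\xi)}{f^{**}(\xi)}=\sum_{\lambda_i>0}\frac{\lambda_if(\xi_i)}{f^{**}(\xi)}\,\frac{(1,\xi_i)}{f(\xi_i)}.$$
Let $H=0$ on $U$ and $H=\infty$ elsewhere. Then $F=0$ on $K$ and $F=\infty$ elsewhere.

**Lemma 2.1.** *Let $g>0$ be continuous, and let $(\mathcal P^{**})$ have a solution with finite value $\mu$. For some $S>0$, problem $(\mathcal S)$ with endpoints $(0,x_0)$ and $(T,x_T)$ has a solution with value $\mu$. If one of its solutions satisfies $X'\in U$ a.e., then $(\mathcal P)$ has a solution with value $\mu$.*

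*Proof.* Let $x$ solve $(\mathcal P^{**})$. Apply (1.1) to $Z(t)=(t,x(t))$ with $\rho=f^{**}(x')$. This gives a curve on some interval $[0,S]$ with velocity in $K$ and cost $\mu$.

Conversely, let $X=(t,x)$ have the given endpoints and velocity in $U(\tilde f)$, where $\tilde f$ is $f$ or $f^{**}$. Then $x'=t'\xi$ with $t'\tilde f(\xi)\le1$. Applying (1.1) to $x$ with $\rho=t'$, we get a competing curve $\tilde x$ on $[0,T]$ with $\int_0^Tg(\tilde x)\tilde f(\tilde x')\le\int_0^Sg(x)$. Both assertions follow. ∎

The comparison curves come from the next lemma.

**Lemma 2.2.** *Let $g$ be continuous and quasiconcave. Let $X\in AC(J;\mathbb R^m)$ with $J=[s_1,s_2]$, let $W$ be measurable with $|W|\le1$, and let $E\subset J$ have positive measure. Suppose that, for some $\theta\in[0,1)$ and some $\delta\ge\int_J(1+|X'|)$, inequality (1.4) holds whenever $z\in x(E)$ and $|y|\le\delta$. Then there are measurable $a,b:J\to\mathbb R$ such that, setting $Y(s)=\int_{s_1}^s(aX'+bW)$,*
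$$|a|+|b|\le1,\qquad b=0\text{ off }E,\qquad\int_Jb^2=\frac{(1-\theta)^2}{m+2}|E|;\tag{2.1}$$
$$\int_Ja=0,\qquad Y(s_2)=0;\tag{2.2}$$
$$(1+a)\,g(x+y)+(1-a)\,g(x-y)\le2g(x)\quad\text{a.e. on }J.\tag{2.3}$$

*Proof.* Let $\vartheta=\theta$ on $E$ and $\vartheta=1$ on $J\setminus E$. Divide $E$ into sets $E_1,\dots,E_{m+2}$ of equal measure. For $c$ in the unit sphere of $\mathbb R^{m+2}$, put $b_c=(1-\theta)\sum_ic_i1_{E_i}$. Choose Lipschitz functions $g_k$ converging to $g$ locally uniformly, and define
$$A_k(s,Y)=-\vartheta(s)\tanh\big(k\,[g_k(x(s)+\pi Y)-g_k(x(s)-\pi Y)]\big).$$
The right-hand side of
$$Y'=A_k(s,Y)X'+b_cW,\qquad Y(s_1)=0,$$
is integrably bounded and is Lipschitz in $Y$ with an integrable constant. Hence there is a unique solution $Y_{k,c}$, and it depends continuously on $c$. Since $A_k$ is odd in $Y$, we have $Y_{k,-c}=-Y_{k,c}$. The map
$$c\mapsto\Big(Y_{k,c}(s_2),\ \int_JA_k(s,Y_{k,c}(s))\,ds\Big)\in\mathbb R^{m+1}$$
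is therefore continuous and odd on a sphere of dimension $m+1$. By the Borsuk–Ulam theorem, it vanishes at some point $c^k$.

Set $Y_k=Y_{k,c^k}$ and $a_k=A_k(\cdot,Y_k)$. Along a subsequence, $c^k\to c$ and $a_k\to a$ weakly* in $L^\infty$. Put $b=b_c$. Then $|a|\le\vartheta$ and $Y_k\to Y$ pointwise, and (2.1) and (2.2) hold.

Let $d=g(x+y)-g(x-y)$. Wherever $d\ne0$, the sequence $a_k$ converges pointwise to $-\vartheta\,{\rm sign}\,d$. Hence $ad=-\vartheta|d|$ a.e. The difference of the two sides of (2.3) is thus
$$g(x+y)+g(x-y)-2g(x)-\vartheta|d|.$$
This is nonpositive on $E$ because $|y|\le\delta$, and off $E$ by quasiconcavity. ∎

*Proof of Theorem 1.2.* By the preceding reductions, we may assume that $(\mathcal S)$ has a solution of finite cost. We must find one with $H(X')=F(X')$ a.e. We do so in three steps.

**Step 1.** We select a solution $X$ at which $\Gamma(X)=\int_0^S\Phi(X')\,ds$, where $\Phi(V)=\sqrt{1+|V|^2}$, is continuous with respect to uniform convergence of solutions.

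**Step 2.** We show that $H(X')=F(X')$ a.e. on $\{x'\ne0\}$.

**Step 3.** We modify $X$ to deal with the set $\{x'=0\}$.

*Proof of Step 1.* Since $F$ is convex, lower semicontinuous and superlinear, the solutions form a closed subset of $C([0,S];\mathbb R^m)$. On this complete metric space $\Gamma$ is finite and lower semicontinuous. By Baire's theorem it has a point of continuity $X$.

*Proof of Step 2.* Suppose the claim fails. At almost every $s$ with $x'(s)\neq0$, the function $g$ is balanced at $x(s)$. By (1.3), there are a flat direction $W$, an integer $j$ and a set $E$ of positive measure such that, for $s\in E$,

- $|X'(s)|\le j$ and $|W(s)|\ge1/j$;
- (1.4) holds at $z=x(s)$ with $\theta=1-1/j$ for all $|y|\le1/j$.

The second condition defines a closed set of points $z$, so $E$ can be taken measurable.

Fix $0<\varepsilon\le1/j$, and divide $[0,S]$ into finitely many intervals $J$ with $\int_J(1+|X'|)\le\varepsilon$. On each $J$ with $|E\cap J|>0$, apply Lemma 2.2. Then
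$$(X\pm Y)'=(1\pm a)V_\pm,\qquad V_\pm=X'\pm\frac{b}{1\pm a}W\in[X'-W,X'+W],$$
where the quotient is zero if $b=0$. Let $X_\pm$ be obtained from $X\pm Y$ through (1.1) with $\rho=1\pm a$. By (2.2), both curves are defined on $J$ and agree with $X$ at its endpoints.

As $W$ is flat,
$$(1+a)F(V_+)+(1-a)F(V_-)=2F(X').$$
Together with (1.1) and (2.3), this shows that the costs of $X_+$ and $X_-$ on $J$ add up to at most twice the cost of $X$ on $J$. Since $X$ is a minimizer, all three costs are equal.

There is $\kappa=\kappa(j)>0$ such that $\Phi(V+h)\ge\Phi(V)+\nabla\Phi(V)\cdot h+\kappa|h|^2$ for $|V|\le j$ and $|h|\le1$. Apply this to $V_\pm$ on $E\cap J$. The linear terms cancel, and (2.1) gives
$$\int_J[\Phi(X_+')+\Phi(X_-')-2\Phi(X')]\ge\kappa\int_Jb^2|W|^2\ge\frac{\kappa|E\cap J|}{(m+2)j^4}.$$
On each such $J$, replace $X$ by whichever of $X_\pm$ has the larger integral of $\Phi$. These curves have length at most $2\varepsilon$. We obtain a solution $X_\varepsilon$ with
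$$\|X_\varepsilon-X\|_\infty\le3\varepsilon,\qquad\Gamma(X_\varepsilon)\ge\Gamma(X)+\frac{\kappa|E|}{2(m+2)j^4}.$$
Letting $\varepsilon\to0$ contradicts Step 1.

*Proof of Step 3.* Suppose that $R=\{x'=0\}$ has positive measure. Let $\bar V\in\ker\pi$ be the mean of $X'$ over $R$, and let $z$ minimize $g$ on the range of $x$. Delete $R$ by applying (1.1) to $X(0)+\int_0^s(1-1_R)X'$ with $\rho=1-1_R$. The projection of the new curve has the same range as $x$. At a time when it passes through $z$, insert an interval of length $|R|$ with velocity $\bar V$. This restores the endpoints. By Jensen's inequality and the choice of $z$, the result is again a solution. We call this operation *collecting the rest time*; it does not use quasiconcavity.

By Step 2, only the inserted interval remains to be treated. Separating $z$ from the open convex set $\{g>g(z)\}$, we find $\nu\ne0$ such that $g(\zeta)\le g(z)$ whenever $\nu\cdot(\zeta-z)\le0$. Decompose $\bar V=\sum\lambda_iV_i$ as in (1.2). On the inserted interval, use the velocities $V_i$ for times $\lambda_i|R|$, in increasing order of $\nu\cdot\pi V_i$.

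The function $\nu\cdot(x-z)$ is now convex on this interval and vanishes at its ends. Hence $g(x)\le g(z)$ there, and the cost has not increased. The resulting solution satisfies $H(X')=F(X')$ a.e. ∎

## 3. PROOF OF THE NECESSARY CONDITIONS

The first lemma turns a constrained problem into a finite-valued one.

**Lemma 3.1.** *Let $g\ge1$ be locally Lipschitz, and let $\Sigma=[\xi_-,\xi_+]$ be a segment containing $(x_T-x_0)/T$. Suppose that no minimizer of $\int_0^Tg(x)\,dt$ among competing curves with $x'\in\Sigma$ satisfies $x'\in\{\xi_-,\xi_+\}$ a.e. Then $(\mathcal P)$ has no solution for some finite, locally Lipschitz, admissible $f$. If $0\notin\Sigma$, one can take $f$ convex at zero.*

*Proof.* Let $D=\{\xi_-,\xi_+\}$ if $0\in\Sigma$, and $D=\{\xi_-,\xi_+,0\}$ otherwise. Set
$$f(\xi)=1+k\,{\rm dist}(\xi,\Sigma)+{\rm dist}(\xi,D)^2.$$
If $0\notin\Sigma$, then $f$ agrees at zero with its convex minorant $1+k\,{\rm dist}(\cdot,\Sigma)$.

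Let $\mu$ be the constrained minimum. Let $L$ be a Lipschitz constant for $g$ on the unit neighbourhood of the union of all constrained curves, and take $k>2\mu+2LT$. Every constrained curve is a uniform limit of competing curves with velocities $\xi_\pm$, so $\inf I\le\mu$.

Suppose that $I(x)\le\mu$. Then $\varepsilon=\int{\rm dist}(x',\Sigma)\le1/2$. Project $x'$ on $\Sigma$, and restore its mean by taking a convex combination with $\xi_-$ or $\xi_+$. Each operation changes the derivative by at most $\varepsilon$ in $L^1$. We thus find a constrained curve within $2\varepsilon$ of $x$, whence
$$\mu\ge I(x)\ge\mu+(k-2LT)\varepsilon+\int_0^T{\rm dist}(x',D)^2\,dt.$$
So $x'\in\Sigma\cap D=\{\xi_-,\xi_+\}$ a.e. and $x$ is a constrained minimizer, a contradiction. ∎

**Lemma 3.2.** *Let $n\ge2$. Let $g$ be continuous and not quasiconcave, and suppose its set of local minimum points has zero length. Then there are a plane $\Pi$ and a nonempty open interval of values, each of which is taken at a strict local minimum of the restriction of $g$ to some line in $\Pi$.*

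*Proof.* There are affine coordinates $(t,\eta)\in\mathbb R\times\mathbb R^{n-1}$ and a number $c_1$ such that
$$\mu(\eta):=\min_{|t|\le1}g(t,\eta)<c_1<g(\pm1,\eta)$$
for all $\eta$ in an open ball. If $\mu$ were constant, there would be a local minimum point of $g$ over each such $\eta$, contrary to the hypothesis. Hence $\mu(\eta_0)<\mu(\eta_1)$ for two points of the ball.

Let $\Pi$ be the plane $\eta=\eta_0+u(\eta_1-\eta_0)$, with coordinates $(t,u)$, and let $\mu(\eta_0)<c<\mu(\eta_1)$. The compact set $\{g\le c\}\cap([-1,1]\times[0,1])$ misses the sides $t=\pm1$ and $u=1$, and it contains points with $u>0$. For small $\kappa>0$, the maximum of $u+\kappa t^2$ on this set is therefore attained at a point $z$ interior to the rectangle. Necessarily $g(z)=c$.

Consider the tangent at $z$ to the level parabola of $u+\kappa t^2$. At all its other points $u+\kappa t^2$ is strictly larger, so $g>c$ at those close to $z$. ∎

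*Proof of Theorem 1.3.* Proposition 1.1 and Theorem 1.2 show that (c) implies (a).

Let $z$ be a strict local minimum of $g$ on a line $z+\mathbb Rw$. Take $\xi_\pm=\pm w$, $x_0=x_T=z$ and $T$ small. The only constrained minimizer is constant, so Lemma 3.1 applies. Hence (a) implies (b).

Finally, if $g$ is not quasiconcave, its minimum on some segment is smaller than its values at both ends. When $g$ is analytic, this is a strict local minimum on the line. In the $C^1$ case, Lemma 3.2 provides one. Hence (b) implies (c). ∎

*Proof of Theorem 1.4(i).* Sufficiency follows from Theorem 1.3. Suppose that $g$ yields attainment for all admissible $f$ that are convex at zero, but is not quasiconcave. Restrict $g$ to the plane $\Pi$ of Lemma 3.2; all derivatives below are taken in $\Pi$. Let $\mathcal B$ be the set of points where $\nabla g$ is nonzero and differentiable and $D^2g(\tau,\tau)>0$ for a unit vector $\tau\perp\nabla g$.

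*Case 1: $|\mathcal B|=0$.* The critical values of a $C^{1,1}$ function of two variables form a null set [2]. By this fact and the coarea formula, we can choose a regular value $c$ in the interval of Lemma 3.2 such that $\mathcal H^1$-almost every point of $\{g=c\}$ is a point of differentiability of $\nabla g$ outside $\mathcal B$.

Let $z$ be the corresponding strict minimum on a line. Near $z$, in suitable coordinates, $g_u>0$ and $\{g>c\}=\{u>\varphi(t)\}$ with $\varphi\in C^{1,1}$. Differentiation gives
$$g_u\varphi''=-D^2g\big((1,\varphi'),(1,\varphi')\big)\ge0\quad\text{a.e.}$$
So $\varphi$ is convex. This is impossible, because $z$ is the midpoint of two nearby points of $\{g>c\}$.

*Case 2: $|\mathcal B|>0$.* The angle of $\nabla g$ is locally Lipschitz where $\nabla g\neq0$, and its gradient does not vanish on $\mathcal B$. By the coarea formula, the angle is constant on a subset of $\mathcal B$ of positive length. In suitable orthonormal coordinates $(t,u)$, we have $g_u=0$ and $g_{uu}>0$ on this subset.

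Each point $(t_0,u_0)$ of the subset admits an integer $j$ such that, within distance $1/j$ of it,
$$|u-u_0|>j|t-t_0|\quad\Longrightarrow\quad(u-u_0)\,g_u(t,u)>0.\tag{3.1}$$
Choose a further subset $\mathcal B'$ of positive outer length on which $j$ is fixed, with diameter less than $1/(4j^2)$. Since $g_u=0$ on $\mathcal B'$, (3.1) shows that $\mathcal B'$ lies on a $j$-Lipschitz graph over the $t$-axis. Its projection $A$ on that axis therefore has positive outer measure. After a translation, we can choose $x_0,x_T\in\mathcal B'$ with abscissae $0$ and $T$ such that $A\cap(0,T)$ has positive outer measure.

Take $\xi_\pm=(1,\pm2j)$. The constrained curves are graphs of $2j$-Lipschitz functions $u$, and they stay within $1/j$ of every point of $\mathcal B'$. Let $u$ be a minimizer, and let $(t_0,u_0)\in\mathcal B'$ with $0<t_0<T$. Truncating $u$ between the two functions $u_0\pm j|t-t_0|$ gives another constrained curve with the same endpoints. By (3.1) it is strictly cheaper unless it equals $u$.

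Hence $|u(t)-u_0|\le j|t-t_0|$ on $[0,T]$. It follows that $|u'|\le j$ at every point of $A\cap(0,T)$ where $u'$ exists. Since $0\notin\Sigma$, Lemma 3.1 gives a contradiction. ∎

## 4. PROOF OF THE GENERICITY AND DENSITY RESULTS

In this section, $(\mathcal S)$ is the problem associated with $(\mathcal P)$ by Lemma 2.1.

*Proof of Theorem 1.4(ii).* Let $\mathcal E$ consist of $2n-1$ unit vectors, any $n$ of which are independent. Given $v,w\ne0$, some $e\in\mathcal E$ is orthogonal to neither. For $e\in\mathcal E$ and $k\ge1$, let $O_{e,k}$ be the set of $g\in\mathcal G^\beta$ for which there are $0<r<1/k$, $\alpha>0$ and $h\in C^2(\mathbb R^n)$ with
$$\max_{|z|\le k}\Big\{\Big|g(z)-h(z)-\alpha\cos\frac{e\cdot z}r\Big|+r^2|D^2h(z)|\Big\}<\frac\alpha k.\tag{4.1}$$
This set is open. To see that it is dense, start from a smooth $h$ with $\inf h>1$. Take $\alpha=Mr^2$ with $M>k\max_{|z|\le k}|D^2h|$. The cosine term then has $C^\beta$ norm $O(r^{2-\beta})$ as $r\to0$.

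*Attainment.* Let $g$ belong to every $O_{e,k}$. Let $X$ solve $(\mathcal S)$ and let $W$ be a flat direction. We claim that
$$\pi W=0\quad\text{a.e. on }\{x'\ne0\}.\tag{4.2}$$
Otherwise, take a Lebesgue point $s_0\in(0,S)$ of $x'$ and $W$ at which $v=x'(s_0)$ and $w=\pi W(s_0)$ are nonzero. Choose $e\in\mathcal E$ orthogonal to neither, and let $r_k,\alpha_k$ be given by (4.1). Along a subsequence, $e\cdot x(s_0)/r_k\to\gamma$ modulo $2\pi$. Since $e\cdot v\ne0$, there is a nondegenerate compact interval $\Delta$ on which $\cos(\gamma+\tau e\cdot v)>0$.

Divide $\Delta$ into $n+2$ equal intervals. By linear algebra, there is a function $b_k$, constant on each of them, such that
$$\|b_k\|_\infty=1,\qquad\int_\Delta b_k(\tau)W(s_0+r_k\tau)\,d\tau=0.$$
We may assume that $b_k\to b\ne0$. Let $\phi$ be the primitive of $b$ that vanishes at the left end of $\Delta$. Let $Y_k$ be supported in $s_0+r_k\Delta$, with $Y_k'(s_0+r_k\tau)=b_k(\tau)W(s_0+r_k\tau)$. Uniformly on $\Delta$,
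$$\frac{y_k(s_0+r_k\tau)}{r_k}\to\phi(\tau)w,\qquad\frac{x(s_0+r_k\tau)-x(s_0)}{r_k}\to\tau v.$$
For large $k$, both $X\pm Y_k$ compete in $(\mathcal S)$ and have velocity in $K$. By minimality and (4.1),
$$0\le\frac1{\alpha_kr_k}\int_0^S[g(x+y_k)+g(x-y_k)-2g(x)]\,ds\longrightarrow-2\int_\Delta\cos(\gamma+\tau e\cdot v)\,[1-\cos(\phi(\tau)\,e\cdot w)]\,d\tau.$$
The limit is negative because $\phi$ is continuous and not constant. This contradiction proves (4.2).

Write $X=(t,x)$ and apply (4.2) to the directions (1.3). On $\{x'\ne0\}$ we obtain measurable functions $\tau_-\le t'\le\tau_+$ with $(\tau_\pm,x')\in U$. On this set, replace $t'$ by $\tau_-$ before a time $s^*$ and by $\tau_+$ after it. For a suitable $s^*$ the integral of $t'$ is unchanged, so we still have a solution. If $f^{**}(0)=f(0)$, then $K\cap\ker\pi\subset U$, and $X'\in U$ also holds on $\{x'=0\}$. Lemma 2.1 now gives attainment.

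*Nonattainment.* Say that $g$ has a *well* if $\min_Bg<\min_{\partial B}g$ for some closed ball $B$ with rational centre and radius. This property is open. It is dense because a smooth coefficient can be modified far away.

For each such $B$ and each $k$, consider the coefficients whose set of minimum points on $B$ has diameter less than $1/k$. They form an open set. It is also dense, as one sees by adding $\varepsilon|\cdot-z|^2$ with $z$ a minimum point. Hence a generic $g$ has a strict local minimum $z$.

Let $f^{**}(0)<f(0)$ and $x_0=x_T=z$. Small loops built from (1.2) give $\inf I\le g(z)Tf^{**}(0)$. A solution $x$ would have length $O(T)$, so for small $T$
$$I(x)\ge g(z)\int_0^Tf(x')\,dt\ge g(z)Tf^{**}(0).$$
The first inequality is strict unless $x\equiv z$, and the second is strict if $x\equiv z$. So there is no solution.

*The critical set.* Let $\beta\ge1$. Consider the coefficients whose critical points in $\{|z|\le k\}$ are covered by finitely many open balls with radii adding up to less than $1/k$. They form an open set, which contains the Morse functions and is therefore dense. Intersecting over $k$ completes the proof. ∎

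An explicit coefficient satisfying (4.1) for all $e$ and $k$ is
$$g(z)=2+\sum_{l\ge1}l!\,4^{-l^2}\cos(2^{l^2}e_l\cdot z),$$
where $e_l$ runs periodically through $\mathcal E$; one takes a partial sum for $h$. It lies in $C^{1,\alpha}$ for every $\alpha<1$ and yields attainment for every admissible $f$ that is convex at zero.

For the planar density result we need a one-sided replacement lemma in the spirit of [1].

**Lemma 4.1.** *Let $X\in AC(J)$, $J=[s_1,s_2]$, have velocity in $K$, and let $\ell$ be a linear form. There is a curve $Y$ with the same endpoints such that $Y'\in U$ a.e. and $\ell Y\le\ell X$ on $J$.*

*Proof.* Consider the curves with the same endpoints as $X$, with velocity in $K$ and with $\ell Y\le\ell X$. Those that minimize $\int_J\ell Y$ form a nonempty compact convex set. Let $Y$ be an extreme point of it. By (1.3), it suffices to show that every flat direction $W$ for $Y$ vanishes.

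Define $V=Y'\pm W$ on two copies of $J$, each carrying half of Lebesgue measure. Let $q$ be the increasing rearrangement of $\ell V$ on $J$. Write the conditional mean of $V$ given $\ell V$ as $\psi(\ell V)$. The curve $\tilde Y$ starting at $Y(s_1)$ with velocity $\psi(q)\in K$ ends at $Y(s_2)$, and $\ell\tilde Y'=q$.

Now $\int_{s_1}^sq$ is the least integral of $\ell V$ over sets of measure $s-s_1$, so $\ell\tilde Y\le\ell Y$. Minimality forces $q=\ell Y'$. Since
$$\int_Jq^2=\int_J[(\ell Y')^2+(\ell W)^2],$$
we get $\ell W=0$. If $W\not\equiv0$, choose $b$ with $|b|\le1$, $bW\not\equiv0$ and $\int_JbW=0$. The curves $Y\pm\int_{s_1}^sbW$ then contradict extremality. ∎

*Proof of Theorem 1.5.* The case $n=1$ is contained in [6].

*Case 1: $n=2$.* By Theorem 1.4(ii), we may assume $f^{**}(0)<f(0)$. Then $V_0=(1/f^{**}(0),0)$ lies in $K\setminus U$, so $V_0\pm W_0\in K$ for some $W_0\ne0$. Since $K\cap\ker\pi=[0,V_0]$, we have $\pi W_0\ne0$. Choose coordinates whose first axis is parallel to $\pi W_0$.

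Given $g_0\in\mathcal G^0$, let $G$ be its piecewise bilinear interpolant on the grid $\varepsilon\mathbb Z^2$. Let $\chi:\mathbb R\to\mathbb R$ be a continuous nondecreasing Cantor-type function that equals $\varepsilon j$ near each point $\varepsilon j$ and is locally constant off a closed null set $N$. Set
$$g(z)=G(\chi(z_1),\chi(z_2)).$$
Then $g\to g_0$ in $\mathcal G^0$ as $\varepsilon\to0$. The function $g$ is locally monotone on every horizontal line. Near each point outside $N\times N$, it is a monotone function of a single coordinate.

Take a solution of $(\mathcal S)$ and collect its rest time. This produces an interval with velocity $\lambda V_0$, $0\le\lambda\le1$, spent at a point $z$. If $\lambda>0$, replace it by small excursions with velocities $\lambda(V_0\pm W_0)$, towards a side of $z$ on which $g\le g(z)$. As $0\in U$, in either case we get a solution $X$ with $X'\in U$ a.e. on $\{x'=0\}$.

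Outside the open set $O=\{s\in(0,S):x(s)\notin N\times N\}$, both components of $x'$ vanish a.e. Divide $O$ into countably many nonoverlapping compact intervals. Take each so short that all curves with velocity in $K$ and the same initial point as $X$ project into a square where $g$ is a monotone function of one coordinate.

On each interval apply Lemma 4.1, with $\ell$ equal to that coordinate or to its opposite, so that $g$ does not increase. The velocities are uniformly bounded and the endpoints are preserved, so the pieces fit together into a solution with velocity in $U$ a.e. Lemma 2.1 gives attainment.

*Case 2: $n\ge3$.* Let $\mathbf e_i$ be the coordinate vectors and let $w(r)=\mathbf e_2\cos r+\mathbf e_3\sin r$. Define
$$D=\{\pm\mathbf e_1\}\cup\{r\mathbf e_1\pm w(r):2\le r\le3\},\qquad f(\xi)=\max\{\xi_1^2,1\}+{\rm dist}(\xi,D)^2.$$
Coefficients with a well form an open dense set, so it suffices to show that none of them yields attainment for $f$. Suppose that $g$ does. Let $P$ be the compact set of its minimum points in the well $B$, and let $\mu=\min_Bg$.

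Let $r\in\{0\}\cup[2,3]$, and suppose that $[z,z+Tr\mathbf e_1]\subset P$. Use the ends of this segment as boundary data. Fine zigzags give $\inf I\le\mu T\max\{r^2,1\}$. For small $T$ a solution $x$ stays in $B$, and Jensen's inequality gives the opposite bound. Equality forces $x$ to remain in $P$, with
$$x'=\pm\mathbf e_1\ \text{ a.e. if }r=0,\qquad x'=r\mathbf e_1\pm w(r)\ \text{ a.e. if }2\le r\le3.\tag{4.3}$$
Taking $r=0$, we see that every point of $P$ lies on a nondegenerate segment in $P$ parallel to $\mathbf e_1$.

Let $P'$ be the projection of $P$ on the plane spanned by $\mathbf e_2$ and $\mathbf e_3$. The boundary of ${\rm co}\,P'$ contains segments in at most countably many directions. Hence, for some $r\in[2,3]$, a supporting line parallel to $w(r)$ meets $P'$ in a single point. Apply (4.3) with this $r$ to a short segment of $P$ lying over that point. The projection of the solution moves along the supporting line with unit speed and yet stays in $P'$. This contradiction completes the proof. ∎
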